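# Uniqueness in law for a stochastic differential equation with perfectly correlated multiplicative stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system
$$dX_t=a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\qquad dY_t=\alpha(t,Y_t)\,dt\pm\beta(t,Y_t)\,dW_t,$$
driven by a single Wiener process. The coefficients are bounded and Borel, $\sigma_1,\sigma_2,\beta$ are bounded below by a positive constant, and $\beta$ is Lipschitz in $y$. We prove weak existence and uniqueness in law when $a$ is Lipschitz in $x$ and $\sigma_2$ has a modulus of continuity $\omega$ in $y$ with $\int_{0+}\omega^{-2}=\infty$. No regularity of $\sigma_1$ or $\alpha$ is needed, although the diffusion matrix has rank one. If $\sigma_2$ is $\gamma$-Hölder with $\frac12\le\gamma\le1$, then $a$ need only be $(1-\gamma)$-Hölder. If the coefficients do not depend on time, then $a$ needs no regularity. The integral condition is sharp: for every modulus of regular growth that violates it, we construct a counterexample with no drift and $Y=W$.

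## 1. Introduction

This paper deals with the system
$$dX_t=a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW^1_t,\tag{1}$$
$$dY_t=\alpha(t,Y_t)\,dt+\beta(t,Y_t)\,dW^2_t,\tag{2}$$
where $W^1,W^2$ are Wiener processes with $\langle W^1,W^2\rangle_t=\rho t$. In finance, $\sigma_1$ is a local volatility and $\sigma_2(t,Y_t)$ is a stochastic volatility. When $|\rho|=1$, the price and its volatility share one source of noise, as in the complete models of Hobson and Rogers [11].

Bel Hadj Khlifa, Mishura, Ralchenko and Zili [4] obtained two kinds of uniqueness results for this system. Their Theorem 2 gives uniqueness in law for bounded coefficients with positive continuous $\sigma_1,\sigma_2,\beta$, provided that $|\rho|<1$. Their Theorem 3 allows any correlation, but imposes the Yamada–Watanabe condition [18] on $\sigma_1$. Neither applies when $|\rho|=1$ and $\sigma_1$ is irregular. We ask whether uniqueness in law survives in that case.

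The answer is that the Yamada–Watanabe condition can be moved from $\sigma_1$ to $\sigma_2$. Suppose that the coefficients are bounded, that $\sigma_1,\sigma_2,\beta$ are uniformly positive, and that $a,\beta$ are Lipschitz in space. Then this condition on $\sigma_2$ gives uniqueness in law for all Borel $\sigma_1(t,x)$ and $\alpha(t,y)$. Among moduli of regular growth, no weaker condition does so. The solutions need not be strong, even for $\sigma_2=1$, by an example of Barlow [3].

For $\sigma_2=1$, Eq. (1) falls under the classical one-dimensional uniqueness theorem [17, Exercise 7.3.3]. Dong and Krylov [9] treat equations in several variables whose coefficients are only measurable in some of the variables, but they assume uniform ellipticity. The results of Le Bris and Lions [14], Figalli [10], and Champagnat and Jabin [7] on degenerate equations require Sobolev regularity in all space variables and concern solutions with densities. Brunick [6] considers continuous degenerate covariances of Kolmogorov type. Zhao [19] allows random coefficients, with a diffusion coefficient that is Lipschitz in $x$. We know of no earlier uniqueness theorem that covers a Borel function $\sigma_1(t,x)$ at $|\rho|=1$, even for a general smooth $\sigma_2$ and $Y=W$.

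For homogeneous coefficients, a time change lets one exchange the roles of $X$ and $Y$. This breaks down when $\sigma_1$ is only measurable in time, since the new clock depends on the solution. We instead estimate the $L^2$ distance between two conditional distribution functions of $X_t$ given $Y_t$, after smoothing in $y$ alone. The main error is quadratic in the increments of $\sigma_2$, and Krylov's estimate for the scalar process $X$ is enough to control it.

Several ingredients are borrowed. Estimates in $H^{-1}$ are a classical tool for scalar Fokker–Planck equations; see, for example, [5]. Commutator estimates go back to DiPerna and Lions [8]. We take the Yamada–Watanabe kernels and average them over dilations, as in Alberti's lemma (see [1]). The counterexample builds on Barlow's idea of a coefficient that oscillates at every point and every scale.

Section 2 contains the existence and uniqueness theorems, including weaker conditions on the drift. Section 3 proves that the integral condition is sharp. Section 4 gives a local version and an example. Quoted results and two lemmas are collected in Section 5.

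## 2. Existence and uniqueness results for weak solutions

Initial values $(x_0,y_0)$ are nonrandom, and uniqueness in law refers to the pair $(X,Y)$. We write $\sigma(t,x,y)=\sigma_1(t,x)\sigma_2(t,y)$ and use the following assumptions, where $K\ge1$ is a constant.

**(A1)** The coefficients are Borel functions on $[0,\infty)\times\mathbb R$, with $|a|,|\alpha|\le K$ and $K^{-1}\le\sigma_1,\sigma_2,\beta\le K$.

**(A2)** $|\beta(t,y)-\beta(t,y')|\le K|y-y'|$.

**(A3)** $|\sigma_2(t,y)-\sigma_2(t,y')|\le\omega(|y-y'|)$, where $\omega$ is nondecreasing, positive on $(0,\infty)$, $\omega(0)=\omega(0+)=0$, and
$$\int_0^1\omega^{-2}(r)\,dr=\infty.$$

Replacing $(Y,W^2)$ by $(-Y,-W^2)$ changes the sign of $\rho$ and preserves these assumptions. Proofs for $|\rho|=1$ are therefore written for $\rho=1$.

### 2.1. Existence of weak solution for measurable coefficients

Because $\sigma$ is a product, Krylov's existence argument works without ellipticity of the system.

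**Theorem 1.** *Assume (A1). For every $\rho\in[-1,1]$, system (1)–(2) has a weak solution. If $\rho_n\to\rho$, then the laws of any solutions with correlations $\rho_n$ and a common initial value are tight, and every limit point solves the system with correlation $\rho$.*

*Proof.* Consider more generally solutions $(X^n,Y^n)$ with correlations $\rho_n\to\rho$, whose coefficients satisfy (A1) and converge a.e. to the given ones. Their laws are tight because the coefficients are bounded. Let $(X,Y)$ be a limit in law along a subsequence. By Proposition 1,
$$\mathbb E\int_0^T\big(|g(t,X^n_t)|+|g(t,Y^n_t)|\big)\,dt\le C\|g\|_{L^2([0,T]\times\mathbb R)}.\tag{3}$$
This bound passes to $(X,Y)$ for continuous compactly supported $g$, and hence for all Borel $g$.

The $n$th generator, applied to a function in $C_c^\infty(\mathbb R^2)$, is a finite sum of terms $g_n(t,x)h_n(t,y)\chi(x,y)$. Here $\chi\in C_c(\mathbb R^2)$, and $g_n\to g$, $h_n\to h$ boundedly and a.e. Replace $g_n,g$ by one bounded continuous function close to $g$ in $L^2_{\rm loc}$, and do the same for $h_n,h$. By (3), this changes the time integrals by an arbitrarily small amount in $L^1(\mathbb P)$, both for large $n$ and for the limit process. For continuous integrands we can pass to the limit. Thus $(X,Y)$ solves the martingale problem.

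The Wiener processes are recovered as $\int\sigma^{-1}(dX-a\,dt)$ and $\int\beta^{-1}(dY-\alpha\,dt)$. Existence follows by applying this argument to coefficients mollified in space. ∎

### 2.2. Uniqueness in law in terms of Yamada–Watanabe condition on the volatility

**Theorem 2.** *Let $|\rho|=1$ and assume (A1)–(A3). Suppose that one of the following conditions holds uniformly in $t$:*

*(i) $a$ is Lipschitz in $x$;*

*(ii) for some $\gamma\in[\frac12,1]$, $\sigma_2$ is $\gamma$-Hölder in $y$ and $a$ is $(1-\gamma)$-Hölder in $x$. For $\gamma=1$, this imposes nothing on $a$ beyond (A1).*

*Then the weak solution of (1)–(2) is unique in law.*

*Proof.* Let $(X^i,Y^i)$, $i=1,2$, be two solutions starting from $(x_0,y_0)$. The assumptions are invariant under time shifts. By Proposition 3, it therefore suffices to show that the signed measure
$$p_t=\operatorname{Law}(X^1_t,Y^1_t)-\operatorname{Law}(X^2_t,Y^2_t)$$
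vanishes for $t\le T$, where $T$ is arbitrary. Constants $C$ below do not depend on the integers $n$ and $N$ introduced later. Integrals with no differential are over $(x,y)\in\mathbb R^2$.

*Step 1. The conditional distribution functions.* Equation (2) is unique in law, by (A2) and Girsanov's theorem. Moreover, $Y_t$ has a density $\Gamma_t\le Ct^{-1/2}$. For smooth coefficients this follows from Proposition 2, with $B=\beta^2$ and the bounded function
$$\mu=\beta\beta_y-\alpha.$$
The general case follows by mollifying $\alpha,\beta$ and passing to the limit as in Theorem 1.

Put $F_0=0$ and, for $t>0$,
$$F_t(x,y)=\Gamma_t(y)\Big(\mathbb P(X^1_t\le x\mid Y^1_t=y)-\mathbb P(X^2_t\le x\mid Y^2_t=y)\Big).$$
Then $\partial_xF_t=p_t$ and
$$|F_t|\le Ct^{-1/2},\qquad \int|F_t|\le\mathbb E|X^1_t-x_0|+\mathbb E|X^2_t-x_0|\le C.\tag{4}$$
Apply Itô's formula to $\int_x^\infty\psi(x',y)\,dx'$ with $\psi\in C_c^\infty(\mathbb R^2)$. Since $\alpha$ and $\beta$ do not depend on $x$, we get, in the sense of distributions,
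$$\partial_tF=\tfrac12\partial_x(\sigma^2p)+\partial_y\Big(\sigma\beta p+\tfrac12\partial_y(\beta^2F)-\alpha F\Big)-ap.\tag{5}$$

By Proposition 1, $X^1_t$ and $X^2_t$ have densities for a.e. $t$, and the sum $m(t,x)$ of these densities belongs to $L^2([0,T]\times\mathbb R)$. For such $t$ we can write
$$p_t(dx,dy)=p_{t,x}(dy)\,dx,\qquad |p_{t,x}|(\mathbb R)\le m(t,x).$$
Also, the $y$-marginal of $|p_t|$ is at most $2\Gamma_t(y)\,dy$.

*Step 2. Smoothing in $y$.* Let $\phi=\phi_n$ be the kernel from Lemma 1, and let $*$ denote convolution in $y$. For a bounded Borel function $g$, put
$$[g](t,x,y)=\int_{\mathbb R}\phi(y-y')g(t,x,y')\,p_{t,x}(dy').$$
Then
$$\int_{\mathbb R}|[g]|\,dy\le\|g\|_\infty m,\qquad\int_{\mathbb R}|[g]|\,dx\le2\|g\|_\infty\,\phi*\Gamma_t.\tag{6}$$
Since also $|[g]|\le\|g\|_\infty\|\phi\|_\infty m$, we have $[g]\in L^2([0,T]\times\mathbb R^2)$.

Set $u=\phi*F$ and $P=[\sigma]$, so that $u_x=[1]$. The functions $u$ and $u_y=\phi'*F$ are bounded, because $|F_t|\le\Gamma_t$, and they are integrable by (4). Hence $u\in L^2(0,T;H^1(\mathbb R^2))$. Convolving (5) with $\phi$ gives
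$$\partial_tu=\tfrac12\partial_x[\sigma^2]+\partial_y\Big(\beta P+\tfrac12\beta^2u_y+\mu u+R_1+R_2\Big)-au_x,\tag{7}$$
where
$$R_1=[\sigma\beta]-\beta P,\qquad R_2=\tfrac12\phi'*(\beta^2F)-\phi*(\alpha F)-\tfrac12\beta^2u_y-\mu u.$$

We claim that both $R=R_1$ and $R=R_2$ satisfy
$$\int_0^T dt\int\big(R^2+|RP|\big)\longrightarrow0\qquad(n\to\infty).\tag{8}$$
By (A2) and the bound $|z|\phi(z)\le1/n$, we have $|R_1|\le Cm/n$. By (6), $\int_{\mathbb R}(|R_1|+|P|)\,dy\le Cm$. So for $R_1$, the expression in (8) is at most $C\|m\|_2^2/n$.

For $R_2$, write $B=\beta^2$ and omit $t$ from the coefficients. Then
$$R_2=\int_{\mathbb R}k_n(y,z)F_t(x,y-z)\,dz,$$
where
$$k_n=\tfrac12\phi'(z)\big(B(y-z)-B(y)+zB_y(y)\big)-\tfrac12B_y(y)\,(z\phi(z))'-\phi(z)\big(\alpha(y-z)-\alpha(y)\big).$$
We have $|k_n|\le C\chi_n(z)$, where $\chi_n=\frac12(\phi+|z\phi'|)$ is a probability density supported in $[-1/n,1/n]$.

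The functions $\eta_n(t,y)=\int_{\mathbb R}|k_n|\,dz$ are therefore uniformly bounded, and they tend to zero for a.e. $y$. Indeed, the contribution of the first term vanishes wherever $B$ is differentiable. That of the second is at most $C/n$ by Lemma 1. That of the third vanishes at Lebesgue points of $\alpha$, since $\phi$ is even and nonincreasing in $|z|$.

Let $G_t=\Gamma_t+\int_{\mathbb R}|F_t|\,dx$, so that $\|G_t\|_1\le C$. By (4) and (6),
$$|R_2|\le Ct^{-1/2}\eta_n,\qquad\int_{\mathbb R}(|R_2|+|P|)\,dx\le C\chi_n*G_t.$$
Since $\chi_n*G_t\to G_t$ in $L^1$, the inner integral in (8) tends to zero and is bounded by $Ct^{-1/2}$. Dominated convergence proves (8) for $R_2$.

Now fix $n$, and let $\tilde\beta,\tilde\mu$ be mollifications of $\beta,\mu$ in $(t,y)$. They satisfy $K^{-1}\le\tilde\beta\le K$, $|\tilde\beta_y|\le K$ and $|\tilde\mu|\le C$. Since $P,u,u_y\in L^2$, replacing $\beta,\mu$ by $\tilde\beta,\tilde\mu$ in the first three terms of the bracket in (7) creates an error that is arbitrarily small in $L^2$. Taking the mollification fine enough for each $n$, we obtain
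$$\partial_tu=\tfrac12\partial_x[\sigma^2]+\partial_y\Big(\tilde\beta P+\tfrac12\tilde\beta^2u_y+\tilde\mu u+R\Big)-au_x,\tag{9}$$
with $R$ satisfying (8). In particular, $\partial_tu\in L^2(0,T;H^{-1})$. Since $t\mapsto u(t)$ is continuous in the sense of distributions, it is continuous in $L^2$, and the usual chain rule for its squared norm applies.

*Step 3. A weight.* Let $w(t,y)$ be the bounded classical solution of
$$\partial_tw=\partial_y\big(\tfrac12\tilde\beta^2w_y+2\tilde\mu w\big),\qquad w(0,\cdot)=1,$$
and put $q=\sqrt w$. By Proposition 2, $C^{-1}\le q\le C$ uniformly in $n$. For fixed $n$, the derivatives of $q$ are bounded.

With $j=\frac12\tilde\beta^2q_y+\tilde\mu q$, the equation for $w$ reads $q\,\partial_tq=(qj)_y$. Therefore
$$\partial_tq-j_y=\frac{\tilde\beta^2q_y^2}{2q}+\tilde\mu q_y\ge C^{-1}q_y^2-C.\tag{10}$$

*Step 4. The energy identity.* Put
$$f=\frac uq,\qquad H=\tilde\beta qf_y,\qquad\mathcal E(t)=\int qf^2,\qquad\mathcal D(t)=\int\frac{(P+H)^2}{q}.$$
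We have $f_x=[1]/q$ and $\frac12\tilde\beta^2u_y+\tilde\mu u=\frac12\tilde\beta H+jf$. Testing (9) with $2f$ gives, for a.e. $t$,
$$\begin{aligned}\mathcal E'&=-\int\frac{[\sigma^2][1]+2PH+H^2}{q}-2\int Rf_y-2\int au_xf-\int(\partial_tq-j_y)f^2\\&=-\mathcal D-\int\frac\Delta q-2\int Rf_y-2\int au_xf-\int(\partial_tq-j_y)f^2,\end{aligned}\tag{11}$$
where $\Delta=[\sigma^2][1]-[\sigma]^2$. By symmetrization,
$$\Delta=\tfrac12\iint\big(\sigma(t,x,y_1)-\sigma(t,x,y_2)\big)^2\phi(y-y_1)\phi(y-y_2)\,p_{t,x}(dy_1)\,p_{t,x}(dy_2).$$

Both values of $\sigma$ are taken at the same $(t,x)$, which is why $\sigma_1$ needs no regularity. The squared increment is at most $2K^2\omega^2(|y-y_1|)+2K^2\omega^2(|y-y_2|)$. Since $\omega^2(|z|)\phi(z)\le1/n$,
$$\int_0^Tdt\int|\Delta|\le\frac{2K^2}{n}\|m\|_2^2.\tag{12}$$
Next, $|f_y|\le C(|P+H|+|P|)$, so
$$\Big|2\int Rf_y\Big|\le\tfrac12\mathcal D+C\int\big(R^2+|RP|\big).\tag{13}$$

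*Step 5. The drift.* Fix $N\ge1$, and take $b,c,\kappa$ from Lemma 2. Write
$$au_x=bu_x+cP+c(\sigma u_x-P)+(a-b-\sigma c)u_x.$$
We have $\int|u_x|\le2$, $\int|\sigma u_x-P|\le2K\omega(1/n)$ and $|f|\le Ct^{-1/2}$. Hence the last two terms contribute at most $Ct^{-1/2}\big(\omega(1/n)+2^{-\kappa N}\big)$ to (11).

For the first term, we integrate by parts in $x$:
$$-2\int bu_xf=\int b_xqf^2\le CN\mathcal E.$$
For the second, we write $P=(P+H)-H$ and integrate by parts in $y$:
$$-2\int cPf=-2\int c(P+H)f-\int(c\tilde\beta q)_yf^2\le\tfrac12\mathcal D+CN\mathcal E+C\int|q_y|f^2.$$
By (10), the last integral here and the last term of (11) add up to at most $C\mathcal E$. Combining these bounds with (8) and (11)–(13), we get
$$\mathcal E'(t)\le CN\mathcal E(t)+C2^{-\kappa N}t^{-1/2}+\varepsilon_n(t),\qquad\|\varepsilon_n\|_{L^1(0,T)}\to0.\tag{14}$$

*Step 6. Conclusion.* Suppose that $F_s=0$, as is true for $s=0$. Then $\mathcal E(s)=0$ for all $n$. Apply Gronwall's inequality to (14) and let $n\to\infty$. By (4), $u(t)\to F_t$ in $L^2$, so
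$$\|F_t\|_2^2\le C\,2^{-\kappa N}e^{CN(t-s)},\qquad s\le t\le T.$$
Letting $N\to\infty$ shows that $F_t=0$ whenever $t-s<\kappa(\ln2)/C$. Finitely many such steps cover $[0,T]$. Thus $p_t=\partial_xF_t=0$. ∎

**Remark 1.** Under (i), the uniqueness proof does not use the product form of $\sigma$. In particular, the equation
$$dX_t=\sigma(t,X_t,W_t)\,dW_t$$
has at most one solution in law if $\sigma$ is Borel, lies between two positive constants, and is uniformly $\frac12$-Hölder in its third argument. The Yamada–Watanabe theorem asks for the same regularity in the second argument.

### 2.3. Uniqueness in law for homogeneous coefficients and measurable drift

**Theorem 3.** *Let $|\rho|=1$, assume (A1)–(A3), and suppose that the coefficients do not depend on $t$. Then the weak solution of (1)–(2) is unique in law.*

*Proof.* Let $(\hat X,\hat Y)$ be the solution run in the clock $\int_0^t\sigma_2^2(Y_r)\,dr$. The inverse clock is $\int_0^t\sigma_2^{-2}(\hat Y_r)\,dr$, so it suffices to determine the law of $(\hat X,\hat Y)$ on each finite interval. Put
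$$B=\int\frac{d\hat X}{\sigma_1(\hat X)},\qquad\vartheta=\frac{a(\hat X)}{\sigma_1(\hat X)}.$$
The process $B$ is a Wiener process plus the bounded drift $\vartheta\sigma_2^{-2}(\hat Y)$. Girsanov's theorem gives a measure $\mathbb Q$ under which $B$ is a Wiener process. Since $d\mathbb P/d\mathbb Q$ is a functional of $(\hat X,\hat Y,B)$, we only need to determine the law of this triple under $\mathbb Q$.

The equation $d\hat X=\sigma_1(\hat X)\,dB$ is unique in law from every initial point, its solution being a time change of a Wiener process. Hence the law of $(\hat X,B)$ is determined, and this pair is Markov with respect to the whole filtration.

Let $s$ be the scale function of $Y$, given by $s'(y)=\exp(-2\int_0^y\alpha\beta^{-2})$. Put
$$Z=s(\hat Y),\qquad\lambda=(s'\beta/\sigma_2)\circ s^{-1},\qquad g=(s'\beta)^{-2}\circ s^{-1}.$$
Since $s'$ is locally Lipschitz, Itô's formula applies and gives
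$$dZ=\lambda(Z)\,dB-\vartheta\,\lambda^3(Z)g(Z)\,dt.\tag{15}$$

On compact subsets of $s(\mathbb R)$, $g$ is Lipschitz and $\lambda$ has a modulus $\bar\omega(r)=C\max\{\omega(Cr),r\}$. This modulus also satisfies $\int_{0+}\bar\omega^{-2}=\infty$. Indeed, if $\omega(Cr_k)\le r_k$ along some sequence $r_k\downarrow0$, then the integral over $(0,r_k)$ is at least $C^{-2}/r_k$. Otherwise, $\bar\omega(r)=C\omega(Cr)$ near zero.

Given two solutions, couple them so that they share $(\hat X,B)$ and so that $Z,Z'$ are conditionally independent given this pair. This is the Yamada–Watanabe coupling; see [13]. By the Markov property noted above, the conditional law of $(Z,Z')$ up to time $t$ depends only on $(\hat X,B)$ up to time $t$. Thus $B$ remains a Wiener process in the joint filtration.

Stop when $Z$ or $Z'$ leaves a compact interval. Until then, (15) shows that $D=Z-Z'$ satisfies
$$dD=\big(\lambda(Z)-\lambda(Z')\big)(dB+\xi\,dt)+\zeta D\,dt$$
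with bounded progressive processes $\xi,\zeta$. A second equivalent change of measure removes $\xi$; this device is also used in [15]. The local time of $D$ at zero vanishes because $\int_{0+}\bar\omega^{-2}=\infty$ [16, Ch. IX, Lemma 3.3]. Tanaka's formula and Gronwall's inequality now give $D=0$ up to the stopping time. Enlarging the interval, we obtain $Z=Z'$, and the two laws coincide. ∎

**Corollary 1.** *Under the assumptions of Theorem 2 or 3, any solutions with correlations $\rho_n\to\pm1$ and a common initial value converge in law to the unique solution with $\rho=\pm1$.*

This follows from uniqueness and Theorem 1.

**Remark 2.** Let $\rho=1$ and $a=\alpha=0$, and let the remaining coefficients be homogeneous and satisfy only (A1). The time change above turns the system into
$$d\hat X=\sigma_1(\hat X)\,dB,\qquad d\hat Y=(\beta/\sigma_2)(\hat Y)\,dB.$$
Uniqueness in law holds for all $x_0$ and all Borel $\sigma_1$ lying between positive constants if and only if the second equation is pathwise unique. Sufficiency follows from the same coupling. For necessity, take $\sigma_1=\beta/\sigma_2$ and $x_0=y_0$, so that one solution has $\hat X=\hat Y$.

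By Barlow's example, it follows that (A2) cannot be replaced by mere continuity. We do not know whether $\frac12$-Hölder continuity of $\beta$ suffices in Theorem 2, or whether the conditions on $a$ can be dropped there.

## 3. Sharpness of the integral condition

We say that a modulus $\omega$ has *regular growth* if, for some $\epsilon>0$, the function $\omega(r)r^{-\epsilon}$ is nondecreasing and $\omega(r)r^{\epsilon-1}$ is nonincreasing on $(0,\infty)$.

**Theorem 4.** *Let $\omega$ have regular growth and satisfy $\int_0^1\omega^{-2}(r)\,dr<\infty$. There exist continuous periodic positive functions $\sigma_1,\sigma_2$, with $|\sigma_2(y)-\sigma_2(y')|\le\omega(|y-y'|)$, such that the equation*
$$dX_t=\sigma_1(X_t)\sigma_2(W_t)\,dW_t,\qquad X_0=0,\tag{16}$$
*has two weak solutions for which the laws of $X$ differ.*

*Proof.* Put
$$h(y)=C_0+\sum_{i\ge0}\omega(2^{-i})\cos(2^iy),\qquad\sigma_1=h,\qquad\sigma_2=1/h.$$
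Splitting the sum at $2^{-i}=|z|$ and using regular growth gives $|h(y+z)-h(y)|\le C\omega(|z|)$, with $C$ independent of $C_0$. We take $C_0$ so large that $h\ge1$ and $\sigma_2$ has modulus $\omega$. Clearly, $X=W$ solves (16).

To find another solution, take $\rho<1$ and solve (1)–(2) with $a=\alpha=0$, $\beta=1$ and $x_0=y_0=0$. No constant below depends on $\rho$. The martingale $D=X-Y$ has $d\langle D\rangle_t=v_t\,dt$, where $v=(\sigma-1)^2+2(1-\rho)\sigma$. Hence
$$C^{-1}v_t\le\big(h(X_t)-h(Y_t)\big)^2+1-\rho\le Cv_t.\tag{17}$$
By Tanaka's formula, the local times of $D$ at time $2$ have means at most $\mathbb E|D_2|\le C$. The occupation formula then gives
$$\mathbb E\int_0^2v_t\mathbf 1_{\{|D_t|\le3r\}}\,dt\le Cr.\tag{18}$$

We claim that, for $r=2^{-j}$ with $j$ large,
$$\int_0^1\mathbb P(r\le|D_t|<2r)\,dt\le Cr\,\omega^{-2}(r).\tag{19}$$
If $1-\rho\ge\omega^2(r)$, this follows at once from (17) and (18). So assume that $1-\rho<\omega^2(r)$.

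For $y\in\mathbb R$ and $r\le|z|\le2r$, consider the uniformly bounded function
$$g(\xi)=\frac{h(y+r\xi+z)-h(y+r\xi)}{\omega(r)}.$$
Fix a Schwartz function $\psi$ whose transform $\int\psi(\xi)e^{i\lambda\xi}d\xi$ is supported in $(\frac12,2)$ and equals $1$ at $\lambda=1$. Only the term of index $j$ in $h$ contributes to $\int g\psi\,d\xi$, so
$$\Big|\int g\psi\,d\xi\Big|=\Big|\sin\frac{z}{2r}\Big|\ge\sin\tfrac12.$$
Since $g$ is uniformly bounded, the integral of $|g|$ over some fixed compact interval is bounded below. Consequently, there is $c_1>0$, independent of $j,y,z$, such that a standard normal variable $\xi$ satisfies
$$\mathbb P(|g(\xi)|\ge c_1)\ge c_1.\tag{20}$$
Using $\omega(\eta r)\le\eta^\epsilon\omega(r)$, fix $\eta\in(0,1)$, independent of $r$, so that $h$ varies by at most $c_1\omega(r)/2$ over distances at most $\eta r$.

Condition on $\mathcal F_t$, and suppose that $r\le|D_t|<2r$. Until $D$ has moved by $\eta r$ from $D_t$, (17) gives $v\le C\omega^2(r)$. Optional stopping therefore yields
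$$\mathbb P\Big(\sup_{0\le s\le r^2}|D_{t+s}-D_t|\ge\eta r\,\Big|\,\mathcal F_t\Big)\le C\eta^{-2}\omega^2(r)\le\frac{c_1}2$$
for large $j$.

Apply (20) with $y=Y_t$, $z=D_t$ and $\xi=(Y_{t+r^2}-Y_t)/r$. With conditional probability at least $c_1/2$, we have both
$$|D_{t+r^2}|\le3r\quad\text{and}\quad|h(X_{t+r^2})-h(Y_{t+r^2})|\ge c_1\omega(r)/2.$$
Thus, by (17),
$$\omega^2(r)\,\mathbb P(r\le|D_t|<2r)\le C\,\mathbb E\big[v_{t+r^2}\mathbf 1_{\{|D_{t+r^2}|\le3r\}}\big].$$
Integrating over $t\in[0,1]$ and using (18) proves (19).

Since $v>0$, (18) also shows that $D$ spends zero time at $0$. Summing (19), we obtain, for large $J$,
$$\int_0^1\mathbb P(|D_t|<2^{-J})\,dt\le C\sum_{j>J}2^{-j}\omega^{-2}(2^{-j})\le C\int_0^{2^{-J}}\omega^{-2}(r)\,dr.$$

By Theorem 1, a subsequential limit as $\rho\uparrow1$ solves (16). The last bound passes to this limit by the portmanteau theorem and Fatou's lemma. Letting $J\to\infty$, we see that the limit satisfies $X_t\ne W_t$ a.s. for a.e. $t\le1$.

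This process $X$ is not a Wiener process. If it were, its quadratic variation would force $\sigma_1(X)\sigma_2(W)=1$ a.e., and then $X=W$. ∎

In particular, the restriction $|\rho|<1$ cannot simply be deleted from [4, Theorem 2]. For moduli $r^\gamma$ with $\gamma<\frac12$, a counterexample also follows from [3] and Remark 2. Theorems 2 and 4 locate the boundary more precisely. For example, suppose that $\omega(r)=\sqrt r\,(\ln(1/r))^p$ near zero. Under (A1), (A2) and (i), this modulus guarantees uniqueness in law if and only if $p\le\frac12$.

## 4. Local conditions and an example

**Corollary 2.** *Let $|\rho|=1$, and let the coefficients of (1) and (2) be defined for $x\in I$ and $y\in J$, where $I,J$ are open intervals. Suppose that the assumptions of Theorem 2 or 3 hold on all compact subintervals. Then a weak solution exists and is unique in law up to the time $\zeta$ by which it has left every compact subset of $I\times J$.*

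*Proof.* Compose the coefficients with the projections onto compact subintervals. This preserves their bounds and moduli, so the resulting systems are well posed from every starting point. By Proposition 3, their laws stopped on leaving the corresponding open rectangles are consistent, and agree with those of any solution of the original system. It remains to exhaust $I\times J$ by such rectangles. ∎

**Example (Linear equation with local and stochastic volatility).** *Consider*
$$dX_t=\theta X_t\,dt+X_t\,\ell(t,X_t)\,\sigma_2(Y_t)\,dW^1_t,\qquad X_0>0,$$
*where $\ell$ is any Borel function lying between two positive constants. Let $Y$ be driven by $\pm W^1$ and follow the Bachelier or Vasicek model on $J=\mathbb R$, or the geometric Brownian or Cox–Ingersoll–Ross model on $J=(0,\infty)$. In the last case, assume Feller's condition. If $\sigma_2$ is positive and locally $\frac12$-Hölder on $J$, then a weak solution exists for all times and is unique in law.*

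Indeed, in these four models $\alpha$ and $\beta$ are smooth on $J$, $\beta$ can be taken positive, and $Y$ does not leave $J$. The coefficients of $\ln X$ are bounded while $Y$ stays in a compact set. Hence Corollary 2 applies with $I=(0,\infty)$ and $\zeta=\infty$. The models of [4, Section 3.2] correspond to $\ell=1$.

## 5. Appendix

We first state the three results quoted above.

**Proposition 1** (Krylov [12, Ch. 2, §3]). *Let $d\xi_t=b_t\,dt+s_t\,dW_t$ be a scalar Itô process with $|b|\le L$ and $L^{-1}\le s\le L$. Then, for every Borel $g$,*
$$\mathbb E\int_0^T|g(t,\xi_t)|\,dt\le C(L,T)\,\|g\|_{L^2([0,T]\times\mathbb R)}.$$

**Proposition 2** (Aronson [2]). *Let $B,\mu\in C_b^\infty([0,T]\times\mathbb R)$, with $L^{-1}\le B\le L$ and $|\mu|\le L$. The fundamental solution $\Phi(t,y;z)$ of $\partial_tw=\partial_y(\frac12Bw_y+\mu w)$ with pole at $(0,z)$ satisfies*
$$C^{-1}t^{-1/2}e^{-C(y-z)^2/t}\le\Phi(t,y;z)\le Ct^{-1/2}e^{-(y-z)^2/(Ct)},$$
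*where $C$ depends only on $L$ and $T$.*

**Proposition 3** (Stroock and Varadhan [17, §§6.1, 6.2, 10.1]). *Consider a martingale problem with bounded Borel coefficients. Suppose that any two solutions with the same starting time and point have the same law at each fixed time. Then uniqueness holds. If solutions also exist for every starting time and point, then the problem stopped on leaving an open set has a unique solution.*

The first lemma provides the kernels used in the proof of Theorem 2. The second splits the drift into a part regular in $x$ and a part that, after division by $\sigma$, is regular in $y$.

**Lemma 1.** *Let $\omega$ be as in (A3). For every $n\ge1$, there is an even Lipschitz probability density $\phi_n$, nonincreasing on $[0,\infty)$ and supported in $[-1/n,1/n]$, such that*
$$\omega^2(|z|)\phi_n(z)\le\frac1n,\qquad|z|\phi_n(z)\le\frac1n,\qquad\|(z\phi_n)'\|_1\le\frac2n,\qquad\|z\phi_n'\|_1=1.$$

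*Proof.* Let
$$\psi(z)=Z_M^{-1}\min\{M,\omega^{-2}(|z|)\}\mathbf 1_{\{|z|\le1/n\}},$$
where $Z_M$ makes $\psi$ a probability density. By (A3), we can choose $M$ with $Z_M\ge ne^n$. Put
$$\phi_n(z)=\frac1n\int_0^ne^s\psi(e^sz)\,ds,\qquad\text{so that}\qquad z\phi_n(z)=\frac1n\int_z^{e^nz}\psi(v)\,dv.$$
The first formula gives the claims on mass, support, symmetry and monotonicity. It also gives $\phi_n\le e^n\psi$, and hence the first bound.

The second formula gives the next two bounds. It also shows that $\phi_n$ is Lipschitz, since $\psi$ is bounded and constant near zero. Finally, $\|z\phi_n'\|_1=-\int z\phi_n'\,dz=1$. ∎

**Lemma 2.** *Assume (A1) and condition (i) or (ii) of Theorem 2. There exist $C,\kappa>0$ such that, for every integer $N\ge1$, there are bounded Borel functions $b(t,x,y)$ and $c(t,x,y)$ with the following properties: $b$ is $CN$-Lipschitz in $x$, $c$ is $CN$-Lipschitz in $y$, and*
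$$|c|\le C,\qquad|a-b-\sigma c|\le C2^{-\kappa N}.$$

*Proof.* Under (i), take $b=a$ and $c=0$. Under (ii) with $\gamma=1$, take $b=0$ and $c=a/\sigma$.

In the remaining case, put $\kappa=1-\gamma$. Let $a_j$ and $s_j$ be the mollifications of $a$ and $\sigma_2$ in their space variables at scale $2^{-j}$, and let $d_j=a_j-a_{j-1}$. Then $s_j\ge K^{-1}$ and
$$|a-a_j|+|d_j|\le C2^{-j\kappa},\qquad|\partial_xd_j|\le C2^{j\gamma},\qquad|\sigma_2-s_j|\le C2^{-j\gamma},\qquad|\partial_ys_j|\le C2^{j\kappa}.$$
Set
$$b=a_0+\sum_{j=1}^Nd_j\Big(1-\frac{\sigma_2}{s_j}\Big),\qquad c=\frac1{\sigma_1}\sum_{j=1}^N\frac{d_j}{s_j}.$$
Then $b+\sigma c=a_N$ and $|c|\le C\sum_j2^{-j\kappa}$. Each summand contributes at most $C$ to $|b_x|$ or $|c_y|$. ∎
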